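# LOCAL CONVEX LYAPUNOV FUNCTIONS FOR NONSMOOTH SUBANALYTIC FUNCTIONS, WITH APPLICATIONS TO SWITCHED SUBGRADIENT SYSTEMS AND PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1,\dots,f_m$ be lower semicontinuous subanalytic functions on $\mathbb R^n$, finite at a point $a$. We construct near $a$ a strongly convex function $\Phi$, minimal at $a$ and with Lipschitz gradient, such that $\langle x^*,\nabla\Phi(x)\rangle=\lambda\,(f_i(x)-f_i(a))$ with $\lambda$ between two positive constants. This holds for every $i$ and every Clarke subgradient $x^*$ of $f_i$ at $x$, provided $(x,f_i(x))$ is close to $(a,f_i(a))$. Thus the subgradient inequality of convex analysis has a local counterpart for subanalytic functions. In general $\Phi$ cannot be $C^2$, even for one polynomial. As a consequence, successive projections onto finitely many closed subanalytic sets, taken in any order and started near a common point, converge without regularity or transversality assumptions. For locally Lipschitz subanalytic functions, arbitrarily switched subgradient flows started near a common local minimizer converge. For one such function, the stochastic subgradient method with bounded second moments and square-summable steps almost surely converges whenever it clusters at a local minimizer.

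**Key words.** Łojasiewicz inequality, subanalytic function, convex Lyapunov function, Fejér monotonicity, Lipschitz selection, alternating projections

**AMS subject classifications.** 26D10, 32B20, 49J52, 37B25, 90C26

## 1. Introduction.

Let $f$ be a convex function on $\mathbb R^n$, finite at $a$, and put $\Phi=\frac12\|\cdot-a\|^2$. The subgradient inequality then reads

$$\langle x^*,\nabla\Phi(x)\rangle\ \ge\ f(x)-f(a)\qquad\text{for all }x^*\in\partial f(x).\tag{1}$$

Bolte, Daniilidis, and Lewis deduce from (1) their Łojasiewicz inequality $|f(x)-f(a)|^\theta\le C\|x^*\|$ for convex subanalytic functions [3, Theorem 3.3]. They also show that the latter inequality needs no convexity when $f$ is subanalytic and continuous on a closed domain [3, Theorem 3.1]. It has since become the usual substitute for convexity in convergence proofs [2, 4].

The substitution is only partial. The Łojasiewicz inequality controls the norm of a subgradient but not its direction, and it is applied to a single function that decreases along the process. In contrast, (1) provides one Lyapunov function for all convex functions minimized at $a$, so that one may switch freely among them. This Lyapunov function is convex, which permits averaging and implicit steps. Its gradient is Lipschitz, which permits explicit steps and noise.

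We prove that (1) itself survives locally, with these three features. Any finite family of lower semicontinuous subanalytic functions with a common local minimizer $a$ satisfies (1), for points and values close to those at $a$, with one strongly convex function $\Phi$ of class $C^{1,1}$. This is a case of a two-sided, Euler-type identity that holds whether or not $a$ is a minimizer (Theorem 3.1). To our knowledge the result is new even for one polynomial. Its geometric form (Theorem 3.2) produces strongly convex neighborhoods of a point whose boundaries are orthogonal to all strata of a subanalytic stratification.

In section 4 we use $\Phi$ to carry several convergence theorems over from convex analysis. The clearest instance concerns projections onto closed subanalytic sets. For two sets, local convergence of alternating projections is known under transversality [8] or when one set is Hölder regular [16]. For two semialgebraic sets with no such hypothesis, [8] shows that the distance to the intersection tends to zero. Averaged projections are treated in [2] as a descent method. We obtain local convergence of the iterates for any finite number of sets, in any order, with no further hypothesis (Corollary 4.3). This is a local nonconvex version of a theorem of Aharoni and Censor [1].

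We also treat switched subgradient flows, incremental gradient methods, and the stochastic subgradient method. For subgradient methods, criticality of cluster points is established in [7], and [6, 13] study rates and convergence of the iterates through stratification theory. Our statement concerns local minimizers only, but they need not be isolated and the steps need only be square summable.

The closest geometric results are the Lipschitz stratifications of Mostowski and Parusiński [15, 18] (see also [12]) and Valette's Lipschitz conic structure theorem (see [20]). Vector fields satisfying Euler-type or logarithmic inequalities have been used to prove instability in mechanics, notably by Palamodov [17] and by Burgos and Paternain [5]. These constructions are not concerned with making the field the gradient of a convex function, which is what our applications require.

The proof starts from the observation that the velocities $t\,x_p'(t)$ of finitely many subanalytic arcs dilate all their mutual differences. This solves the problem on finite sets. We then pass from finite sets to a neighborhood, one stratum at a time. The use of Helly's theorem in this passage is borrowed from work on Whitney's extension problem [10, 11].

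## 2. Preliminaries.

We write $B(x,r)$ for the open Euclidean ball and $B_r=B(0,r)$. A function is *subanalytic* if its graph is subanalytic.

### 2.1. Subanalytic functions of one variable with parameters.

*Definable* means globally subanalytic. Bounded subanalytic sets are definable. We freely use $C^2$ cell decomposition, definable choice, the monotonicity theorem with parameters, and the inequality $\dim(\operatorname{cl}S\setminus S)<\dim S$; see [9].

**Lemma 2.1.** *Let $h:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable.*

(i) *There are $\Lambda>0$ and a definable family of nonempty sets $Z_u\subset\mathbb R$, each with at most $\Lambda$ points, such that off $Z_u$ the function $h(u,\cdot)$ is $C^1$ and*
$$|\partial_sh(u,s)|\le\Lambda\,|h(u,s)|/\operatorname{dist}(s,Z_u).$$

(ii) *There is a finite set $\mathcal E\subset\mathbb Q$ such that, for each $u$, either $h(u,s)=0$ for all small $s>0$, or $h(u,s)\sim cs^q$ and $s\,\partial_sh/h\to q$ as $s\downarrow0$, for some $c\ne0$ and $q\in\mathcal E$.*

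*Proof.* The preparation theorem [14, 18] gives a finite cell decomposition such that, on each cell with open fibers, $h=A(u)|s-\vartheta(u)|^qU$. Here $q\in\mathbb Q$, the functions $A,\vartheta$ are definable, and $U$ is a function of finitely many bounded quantities $A'(u)|s-\vartheta(u)|^{q'}$, analytic and nonvanishing near the closure of their range. Logarithmic differentiation gives (i), with $Z_u$ consisting of the centers $\vartheta(u)$ and the endpoints of the fibers. In (ii) the exponent is $q$ if $\vartheta(u)=0$ and is $0$ otherwise. The statement on the derivative follows by differentiating the Puiseux expansion. □

### 2.2. Subgradients and Lipschitz selections.

For a lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, we denote by $\partial^\circ f(x)$ the Clarke subdifferential [4, Definition 1]. It contains the Fréchet and the limiting subdifferentials, and it is empty outside $\operatorname{dom}f$.

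**Theorem 2.2** (projection formula [4, Corollary 9]). *If $f$ is lower semicontinuous and definable, then $\operatorname{dom}f$ has a finite partition into definable $C^1$ manifolds $M$ such that $f|_M$ is $C^1$ and $\langle x^*,\tau\rangle=d(f|_M)(x)\tau$ for all $x\in M$, $\tau\in T_xM$, and $x^*\in\partial^\circ f(x)$.*

**Theorem 2.3** (Fefferman and Shvartsman [11, Theorem 1.1]). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has an $L$-Lipschitz selection, then $F$ has a $\gamma_nL$-Lipschitz selection, where $\gamma_n\ge1$ depends only on $n$.*

Finally, every nonempty closed set $Y\subset\mathbb R^n$ has a *regularized distance* [19, Chapter VI, Theorem 2]. With $\Delta=\operatorname{dist}(\cdot,Y)$, this is a function $\tilde\Delta$, smooth off $Y$, such that
$$\Delta/C\le\tilde\Delta\le C\Delta,\qquad\|\nabla\tilde\Delta\|\le C,\qquad\|\nabla^2\tilde\Delta\|\le C/\Delta,$$
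where $C$ depends only on $n$.

## 3. Main results.

### 3.1. The subgradient inequality for subanalytic functions.

**Theorem 3.1.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, subanalytic, and finite at $a$. There exist $\rho>0$, $L\ge1$, and a differentiable function $\Phi:B(a,\rho)\to\mathbb R$ with the following properties.*

(i) *$\Phi(a)=0$, $\nabla\Phi(a)=0$, the gradient $\nabla\Phi$ is $L$-Lipschitz, and*
$$\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\tfrac12\|y-x\|^2\qquad\text{for all }x,y\in B(a,\rho).\tag{2}$$

(ii) *For each $i$ and each $x\in B(a,\rho)$ with $|f_i(x)-f_i(a)|<\rho$, there is $\lambda\in[1,L]$ such that*
$$\langle x^*,\nabla\Phi(x)\rangle=\lambda\,(f_i(x)-f_i(a))\qquad\text{for all }x^*\in\partial^\circ f_i(x).\tag{3}$$

We deduce this from a statement that involves no semicontinuity.

**Theorem 3.2.** *Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be definable, and let $\mathcal P$ be a finite definable partition of $\mathbb R^n$. Then $\mathcal P$ has a finite refinement into definable $C^2$ manifolds, called strata, on which the $g_i$ are $C^1$, and there are $\rho,L,\Phi$ satisfying Theorem 3.1(i) with $a=0$, such that for all $x\in B_\rho$*
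$$\nabla\Phi(x)\in T_x,\qquad\text{and}\qquad dg_i(x)\nabla\Phi(x)\in[1,L]\cdot g_i(x)\ \text{ if }|g_i(x)|<\rho.$$
*Here $T_x$ is the tangent space of the stratum through $x$, and $dg_i(x)$ is the differential along that stratum.*

*Proof of Theorem 3.1.* Assume $a=0$ and $f_i(0)=0$, and choose $r>0$ such that $f_i>-1$ on $\operatorname{cl}B_r$. Let $D_i=\{x\in\operatorname{cl}B_r:f_i(x)\le1\}$. Redefining $f_i$ as $+\infty$ off $D_i$ gives a lower semicontinuous function with bounded subanalytic graph, hence a definable one. This does not change $\partial^\circ f_i(x)$ when $\|x\|<r$ and $f_i(x)<1$.

Let $g_i=f_i$ on $D_i$ and $g_i=0$ elsewhere. Let $\mathcal P$ be compatible with the partitions of the sets $D_i$ given by Theorem 2.2, and apply Theorem 3.2. Since $\nabla\Phi(x)\in T_x$, the left side of (3) equals $dg_i(x)\nabla\Phi(x)$. □

*Remark 3.3.* By (3), $|f_i(x)-f_i(a)|\le L\|x-a\|\,\|x^*\|$. This inequality of Bochnak–Łojasiewicz type contains the limit relation (9) of [3], on which the proof of [3, Theorem 3.1] rests.

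*Example 3.4* ($\Phi$ cannot be $C^2$). Let $f(x,y)=y^2(y-x)^2(y-x^2)^2$ and $a=0$. If $\langle\nabla f,\nabla\Phi\rangle\ge0$, then $\nabla\Phi$ is tangent to the three curves on which $f$ vanishes. Suppose that $\Phi$ is $C^2$ and satisfies (i). The symmetric matrix $\nabla^2\Phi(0)$ then preserves two nonorthogonal lines, so it equals $cI$ with $c>0$. Since $\Phi_y(x,0)=0$, we get $\Phi_y(x,x^2)\sim cx^2$. Tangency to the parabola gives instead $\Phi_y(x,x^2)=2x\,\Phi_x(x,x^2)\sim2cx^2$, a contradiction.

*Example 3.5* (o-minimality is not enough). Let $f$ be the indicator function of the union of the $x$-axis and the graph of $h(x)=e^{-1/x}$, $x>0$. If $\Phi$ were as in Theorem 3.1 with $a=0$, then $\Phi_y(x,0)=0$ and $\Phi_x(x,0)\ge x$ for small $x>0$. Tangency to the graph would give
$$Lh\ge\Phi_y(x,h)=x^{-2}h\,\Phi_x(x,h)\ge x^{-2}h\,(x-Lh),$$
which fails as $x\downarrow0$. So Theorem 3.1, unlike the Kurdyka–Łojasiewicz inequality [4], does not hold in all o-minimal structures.

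The rest of this section proves Theorem 3.2.

### 3.2. Translations along the strata.

Suppose $\mathbb R^n$ is partitioned into manifolds on which the $g_i$ are $C^1$. Let $P_x$ be the orthogonal projection onto $T_x$. A *tangent field* on a set $A$ is a map $\zeta$ with $\zeta(x)\in T_x$ for all $x\in A$. Its *cost* is the least $c\in[0,+\infty]$ such that $\zeta$ is $c$-Lipschitz and $|dg_i(x)\zeta(x)|\le c|g_i(x)|$ for all $i$ and all $x\in A$.

The next lemma is a form of Lipschitz stratification [12, 15, 18]. We prove the version that we need.

**Lemma 3.6.** *The partition $\mathcal P$ has a refinement into definable $C^2$ manifolds $S_0=\{0\},S_1,\dots,S_\ell$, on which the $g_i$ are $C^1$, such that each set $Y_k=S_0\cup\dots\cup S_{k-1}$ is closed. Moreover, there is $C_0$ such that the following hold for $k\ge1$, $x\in S_k$, and $d(x):=\operatorname{dist}(x,Y_k)$.*

(i) *For all $y\in S_k$,*
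$$\|P_y-P_x\|\le C_0\frac{\|y-x\|}{d(x)},\qquad\|(I-P_x)(y-x)\|\le C_0\frac{\|y-x\|^2}{d(x)}.$$

(ii) *Every $\tau\in T_x$ is the value at $x$ of a tangent field on $\mathbb R^n$ of cost at most $C_0\|\tau\|/d(x)$.*

*Proof.* We construct the strata by decreasing dimension. Suppose that $X\ni0$ is closed and definable, that $\dim X\le j$ with $j\ge1$, and that $\mathbb R^n\setminus X$ has already been partitioned. Initially $X=\mathbb R^n$ and $j=n$.

Partition $X$ provisionally into definable $C^2$ manifolds, compatible with $\mathcal P$, on which the $g_i$ are $C^1$. We may assume that each piece $S$ of dimension $j$ is a graph with bounded derivative over an open subset $\Omega$ of a coordinate $j$-plane. To achieve this, sort the points by the largest Plücker coordinate of the tangent space and take a cell decomposition in the corresponding coordinates. Let $\psi:\Omega\to S$ be the graph parametrization. For now, tangency refers to this provisional partition of $\mathbb R^n$.

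Fix $l\le j$. For $u\in\Omega$ and a finite set $A\ni\psi(u)$, consider the infimum of the costs of tangent fields on $A$ with value $\partial_l\psi(u)$ at $\psi(u)$. Let $c(u)\in[0,+\infty]$ be the supremum of these infima over all $A$ with at most $2^n+1$ points. The function $c$ is definable. Whenever $c(u)>t>0$, choose definably points $x_0(u,t)=\psi(u),x_1(u,t),\dots,x_{2^n}(u,t)$ for which the infimum exceeds $t$.

Freeze $t$ and all coordinates of $u$ except $s=u_l$. By cell decomposition and Lemma 2.1(i), the set $\{s:c>t\}$ consists of finitely many points and at most $\Lambda$ open intervals $J$, with $\Lambda$ independent of the frozen variables, such that on each $J$:

- every $x_p$ is $C^1$ and stays in one manifold;
- every coordinate of $x_p-x_q$, and every $g_i(x_p)$, satisfies $|h'|\le\Lambda|h|/\operatorname{dist}(s,\operatorname{bd}J)$.

The velocities $\partial_sx_p$ then form a tangent field of cost at most $\Lambda/\operatorname{dist}(s,\operatorname{bd}J)$. Hence $J$ has length at most $2\Lambda/t$, and $\{s:c>t\}$ has measure at most $2\Lambda^2/t$. On any interval $J'$ on which $c$ is monotone, it follows that $c\le2\Lambda^2/\operatorname{dist}(s,\operatorname{bd}J')$.

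Apply the monotonicity theorem with parameters for each $l$, and apply Lemma 2.1(i) to the bounded first derivatives of $\psi$. We obtain a nonempty closed definable set $Z\supset\operatorname{bd}\Omega$, of dimension less than $j$, such that for every $l$ and $u\in\Omega\setminus Z$
$$c(u)+\|D^2\psi(u)\|<t_u:=C/\operatorname{dist}(u,Z).\tag{4}$$
For $x=\psi(u)$, Theorem 2.3 applies to
$$F(y)=\{z\in T_y:\ \|z-\partial_l\psi(u)\|\le t_u\|y-x\|,\ \ |dg_i(y)z|\le t_u|g_i(y)|\text{ for all }i\}.$$
It yields a tangent field on $\mathbb R^n$ of cost at most $\gamma_nt_u$ with value $\partial_l\psi(u)$ at $x$. By linearity, every $\tau\in T_x$ is the value at $x$ of a tangent field of cost at most $Ct_u\|\tau\|$.

Let $X'$ be the closure of the union of $\{0\}$, the pieces of dimension less than $j$, and all the sets $\operatorname{cl}S\setminus S$ and $\psi(Z\cap\Omega)$. Then $X'\subset X$ and $\dim X'<j$. The strata of dimension $j$ are the sets $S\setminus X'$. Lifting the segment from $u$ to a nearest point of $Z$ shows that
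$$\operatorname{dist}(x,X')\le C\operatorname{dist}(u,Z).$$

For $x\in S\setminus X'$, multiply the field just obtained by $(1-\|\cdot-x\|/\operatorname{dist}(x,X'))_+$. The product has cost at most $C\|\tau\|/\operatorname{dist}(x,X')$. It vanishes on $X'$, so it remains tangent however $X'$ is partitioned later. The inequalities in (i) hold with $\operatorname{dist}(u,Z)$ in place of $d(x)$: they follow from (4) and Taylor's formula if $\|y-x\|\le\frac12\operatorname{dist}(u,Z)$, and they are trivial otherwise.

Continue with $X'$ and $j-1$. The last set is finite, and we split it into points. Number the strata by nondecreasing dimension, starting with $\{0\}$. Each $Y_k$ is closed, and $d(x)\le\operatorname{dist}(x,X')$ in the situation above. This gives (i) and (ii). □

We fix this partition and put $d(0)=0$.

**Lemma 3.7.** *Let $k\ge1$, and let $e$ be an $\varepsilon$-Lipschitz tangent field on at most $N$ points of $S_k$, with $\|e(x)\|\le\varepsilon d(x)$. Then $e$ extends to a tangent field on $\mathbb R^n$ that vanishes on $Y_k$ and has cost at most $C\varepsilon$, where $C$ depends only on $N$ and $C_0$.*

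*Proof.* Call the points $y_1,y_2,\dots$ and start from $\zeta=0$. Suppose $\zeta$ has cost $O(\varepsilon)$, vanishes on $Y_k$, and equals $e$ at $y_1,\dots,y_{p-1}$. Let $r\le d(y_p)$ be the distance from $y_p$ to $Y_k\cup\{y_1,\dots,y_{p-1}\}$. Then $\tau=e(y_p)-\zeta(y_p)$ has norm $O(\varepsilon r)$. Multiply the field of Lemma 3.6(ii) for $\tau$ by $(1-\|\cdot-y_p\|/r)_+$. The product has cost $O(\|\tau\|/r)=O(\varepsilon)$. Adding it to $\zeta$ corrects the value at $y_p$ and preserves the earlier ones. □

### 3.3. The problem on finite sets.

In the next definition, $z$ stands for $\nabla\Phi$ and $H(x,r)$ for the Hessian of $\Phi$ seen from $x$ at scale $r$. The last condition says that, in the directions tangent to the stratum, this Hessian hardly changes below the scale $d(x)$.

**Definition 3.8.** An *$(L,\eta,\rho)$-system* on a finite set $A$ is a triple $(z,K,H)$, where $z$ is a tangent field on $A$ and $K(x)$, $H(x,r)$ are symmetric matrices ($x\in A$, $r>0$), such that for all $x,y\in A$:

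- (S1) $I\preceq H(x,r)\preceq LI$, and $dg_i(x)z(x)\in[1-\eta,L+\eta]\cdot g_i(x)$ whenever $|g_i(x)|<\rho$;
- (S2) $\|H(x,r)-H(y,s)\|\le\eta$ whenever $\|x-y\|\le r\le s\le2r$;
- (S3) $\|z(y)-z(x)-H(x,\delta)(y-x)\|\le\eta\delta$, where $\delta=\|y-x\|>0$;
- (S4) $\|(H(x,r)-K(x))P_x\|\le\eta$ for $0<r\le d(x)$.

Restrictions and convex combinations of systems are systems, and decreasing $\rho$ weakens the conditions. If $0<\delta=\|y-x\|\le r$, then (S3) and repeated use of (S2) give
$$\|z(y)-z(x)-H(x,r)(y-x)\|\le\eta\delta\,(2+\log_2(r/\delta))\le2\eta r.\tag{5}$$

**Lemma 3.9.** *For every $N$ there is $L\ge1$ such that, for every $\eta>0$, there is $\rho>0$ for which every subset of $B_\rho$ with at most $N$ points carries an $(L,\eta,\rho)$-system.*

*Proof. Step 1: dilations.* For a tuple $(x_1,\dots,x_N)$ write $\delta_{pq}=\|x_p-x_q\|$. Call the tuple *$(L,\kappa,\rho)$-good* if there are a tangent field $w$ on its points and numbers $\lambda_{pq}\in[1,L]$, for $x_p\ne x_q$, such that
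$$\begin{gathered}\|w(x_p)-w(x_q)-\lambda_{pq}(x_p-x_q)\|\le\kappa\delta_{pq},\\ \lambda_{pq}>\lambda_{p'q'}\ \Longrightarrow\ \delta_{pq}\le\kappa\,\delta_{p'q'},\\ dg_i(x_p)w(x_p)\in[1,L]\cdot g_i(x_p)\quad\text{if }|g_i(x_p)|<\rho.\end{gathered}\tag{6}$$
We claim that there is $L$ such that, for each $\kappa>0$, all tuples in $B_\rho$ are good for some $\rho>0$.

Otherwise, definable choice gives $\kappa(L)>0$ and tuples $(x_p(L,\rho))_p$ in $B_\rho$ that are not $(L,\kappa(L),\rho)$-good, for all $L\ge1$ and $\rho>0$. Apply Lemma 2.1(ii), in the variable $\rho$, to the coordinates of $x_p-x_q$ and to the functions $g_i(x_p)$. Their exponents lie in a finite set independent of $L$. Fix $L$ larger than all of them.

For small $\rho$, each $x_p$ is $C^1$ and stays in one stratum, so $w(x_p)=\rho\,\partial_\rho x_p$ is a tangent field. Let $\lambda_{pq}$ be the exponent of $\delta_{pq}$. It is at least $1$ because $\delta_{pq}<2\rho$. Likewise, if $0<|g_i(x_p)|<\rho$ for small $\rho$, then the exponent of $g_i(x_p)$ is at least $1$.

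The logarithmic derivative $\rho\,\partial_\rho g_i(x_p)/g_i(x_p)$ only tends to this exponent. To leave room, take $L$ larger than twice all the exponents and replace $w,\lambda_{pq}$ by $2w,2\lambda_{pq}$. Then (6) holds for small $\rho$. This contradiction proves the claim.

*Step 2: removing the tangential part of the dilations.* Fix a large $M>2$, and let $A$ be the set of points of a good tuple, with $\kappa<M^{-N(\ell+1)-1}$. Let $\lambda_0<\dots<\lambda_J$ be the values taken by the $\lambda_{pq}$. If $A$ is a singleton, take $J=0$ and $\lambda_0=1$.

By (6) and the pigeonhole principle, for each $1\le j\le J$ there is $s_j>0$ such that:

- $\delta_{pq}<s_j$ if $\lambda_{pq}\ge\lambda_j$, and $\delta_{pq}>Ms_j$ if $\lambda_{pq}<\lambda_j$;
- no number $\operatorname{dist}(x,S_k)$, with $x\in A$ and $0\le k\le\ell$, lies in $[s_j,Ms_j]$.

In particular, $\|x-y\|<s_j$ is an equivalence relation on $A$. In each class $E$ choose a point $x_E$. Then choose a point $y_E\in B(x_E,s_j)$ in the first stratum that meets this ball. Either $y_E=0$ or $d(y_E)\ge(M-1)s_j$.

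Let $(\tau_l)$ be an orthonormal basis of $T_{y_E}$, and let $\zeta_l$ be the corresponding fields of Lemma 3.6(ii). For $x\in E$ set
$$\Pi_j(x)=P_{y_E},\qquad\xi_j(x)=\sum_l\langle\tau_l,x-x_E\rangle\,\zeta_l(x).$$
The fields $\zeta_l$ have cost $O(1/(Ms_j))$, and $\zeta_l-\tau_l=O(1/M)$ on $E$. Therefore $\xi_j-P_{y_E}(\cdot-x_E)$ is $O(1/M)$-Lipschitz on $E$, and
$$\|\xi_j\|=O(s_j),\qquad|dg_i\,\xi_j|=O(|g_i|/M).$$

Let $\chi_j(r)$ equal $1$ for $r\le s_j$, equal $0$ for $r\ge Ms_j$, and be affine in $\log r$ in between. Define
$$z=w-\sum_{j=1}^J(\lambda_j-\lambda_{j-1})\,\xi_j,\qquad H(x,r)=\lambda_0I+\sum_{j=1}^J(\lambda_j-\lambda_{j-1})\,\chi_j(r)\,(I-\Pi_j(x)).$$
Put $K(x)=H(x,d(x))$ for $x\neq0$, and $K(0)=0$. We check the four conditions with error $O(L/\log M)$, which suffices.

Condition (S1) is immediate. In (S2), either $r\ge Ms_j$ and the $j$th terms vanish, or $x$ and $y$ lie in one class and $|\chi_j(r)-\chi_j(s)|\le\log2/\log M$.

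For (S3), let $\lambda_{j_0}$ be the number attached to the pair $x,y$. If $j\le j_0$, the two points lie in one class, $\chi_j(\delta)=1$, and
$$\xi_j(y)-\xi_j(x)=\Pi_j(x)(y-x)+O(\delta/M).$$
If $j>j_0$, then $\chi_j(\delta)=0$ and $\xi_j=O(\delta/M)$. Summing and using (6) gives (S3).

For (S4), let $x\in S_k$ with $k\ge1$, and note that $d(x)\notin[s_j,Ms_j]$. If $d(x)<s_j$, then $\chi_j$ is constant on $(0,d(x)]$. If $d(x)>Ms_j$, the point $y_E$ attached to the class of $x$ lies in $S_k$, within $2s_j$ of $x$. Lemma 3.6(i) then gives $(I-\Pi_j(x))P_x=O(1/M)$. □

### 3.4. From finite sets to a neighborhood.

For a function $\varphi$ and a vector field $z$, denote the error of the trapezoidal rule by
$$D(x,y)=\varphi(y)-\varphi(x)-\tfrac12\langle z(x)+z(y),y-x\rangle.$$
It vanishes when $\varphi$ is a quadratic polynomial and $z=\nabla\varphi$.

**Proposition 3.10.** *Let $1\le k\le\ell+1$. For every $N$ there is $L\ge1$ such that, for every $\eta>0$, there are $\rho>0$ and maps $\varphi,z,K$ on $Y_k\cap B_\rho$ with the following properties.*

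(a) *$|D(x,y)|\le\eta\|y-x\|^2$ for all $x,y\in Y_k\cap B_\rho$.*

(b) *Every set $A\subset B_\rho$ with at most $N$ points carries an $(L,\eta,\rho)$-system whose first two components agree with $z,K$ on $A\cap Y_k$.*

We call a system as in (b) *compatible*.

*Proof.* For $k=1$ take $\varphi(0)=0$, $z(0)=0$, $K(0)=0$, and use Lemma 3.9.

Assume the statement for some $k\le\ell$, and write $Y=Y_k$, $S=S_k$. Given $N\ge3$, let $L$ be the constant provided by the induction hypothesis for
$$N'=2N(n^2+n+1)+2.$$
Let $R\ge4$ be large. We choose $\eta\le1/R$ small in terms of $R$, and take $\rho,\varphi,z,K$ from the induction hypothesis. We shall extend these maps to $S$ so that (a) and (b) hold in $B_{\rho/8}$, with the same $L$ and with error $O(R^{-1/2})$. The constants in $O(\cdot)$ depend only on $n,N,L,C_0$, so this proves the proposition. Constants $C_R$ may also depend on $R$.

Let $\Delta=\operatorname{dist}(\cdot,Y)$, and let $\pi(x)$ be a point of $Y$ nearest to $x$. Since $0\in Y$, we have $\|\pi(x)\|\le2\|x\|$. Also, $d=\Delta$ on $S$ and $d\le\Delta$ off $Y$.

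*Step 1: a slowly varying partition of unity.* Take a smooth $\beta\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. For $\nu\in\mathbb Z^{n+1}$ and $t>0$ put
$$\Theta_\nu(x,t)=\beta\Big(\frac{\log t}R-\nu_0\Big)\prod_{l=1}^n\beta\big(e^{-R(\nu_0+2)}x_l-\nu_l\big).$$
These functions sum to $1$, and their supports overlap at most $2^{n+1}$ times. Their first and second derivatives are $O(1/(Rt))$ and $O(1/(Rt^2))$, respectively.

Set $\theta_\nu(x,r)=\Theta_\nu(x,\tilde\Delta(x)+r)$, and $\theta_\nu(x)=\theta_\nu(x,0)$ for $x\notin Y$. Then
$$\nabla\theta_\nu(x)=O\Big(\frac1{R\Delta(x)}\Big),\qquad\nabla^2\theta_\nu(x)=O\Big(\frac1{R\Delta(x)^2}\Big),\tag{7}$$
$$\sum_\nu|\theta_\nu(x,r)-\theta_\nu(y,s)|=O\Big(\frac1R\cdot\frac{\|x-y\|+|r-s|}{\min\{\Delta(x)+r,\ \Delta(y)+s\}}\Big).\tag{8}$$
Let $U_\nu$ be the intersection of $B_{\rho/2}$ with the support of $x\mapsto\theta_\nu(x)$. Then
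$$\|x-y\|+\Delta(y)\le C_R\,\Delta(x)\qquad\text{for }x,y\in U_\nu.\tag{9}$$

*Step 2: local quadratic models.* When $U_\nu\ne\emptyset$, fix $x_\nu\in U_\nu$. For $A\subset B_\rho$ with at most $2N$ points, let $\Gamma_\nu(A)$ be the set of affine maps
$$y\mapsto\hat z(x_\nu)+\hat H(x_\nu,\Delta(x_\nu))(y-x_\nu),$$
where $(\hat z,\hat K,\hat H)$ ranges over the compatible systems on $A\cup\{x_\nu,\pi(x_\nu)\}$.

This set is convex. It is bounded, by (S1) and by (S3) for the pair $x_\nu,\pi(x_\nu)$. It lies in a space of dimension $n^2+n$, and any $n^2+n+1$ such sets have a common element, by the choice of $N'$. By Helly's theorem, the closures of all the sets $\Gamma_\nu(A)$ have a common element. Its linear part is symmetric, so it is the gradient of a quadratic polynomial $Q_\nu$, with $I\preceq\nabla^2Q_\nu\preceq LI$. We normalize $Q_\nu$ by $Q_\nu(\pi(x_\nu))=\varphi(\pi(x_\nu))$.

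For each $A$ we may thus choose a compatible system $(z^\nu,K^\nu,H^\nu)$ whose affine map is as close as we wish to $\nabla Q_\nu$. Suppose $x\in A\cap U_\nu$ and $\pi(x)\in A$. By (9), the points $x,\pi(x),\pi(x_\nu)$ lie within $C_R\Delta(x_\nu)$ of $x_\nu$. Hence (5) and (S2) give
$$\|H^\nu(x,\Delta(x))-\nabla^2Q_\nu\|\le C_R\eta,\qquad\|z^\nu(y)-\nabla Q_\nu(y)\|\le C_R\eta\,\Delta(x)$$
for $y\in\{x,\pi(x),\pi(x_\nu)\}$. Now compare the trapezoidal rule for $Q_\nu$ between $\pi(x_\nu)$ and $\pi(x)$ with (a). This yields $|Q_\nu(\pi(x))-\varphi(\pi(x))|\le C_R\eta\,\Delta(x)^2$.

We fix $\eta$ so small that $C_R\eta\le1/R$ in these estimates. Then
$$\|H^\nu(x,\Delta(x))-\nabla^2Q_\nu\|\le\frac1R,\qquad\|z^\nu(x)-\nabla Q_\nu(x)\|\le\frac{\Delta(x)}R,\tag{10}$$
$$|Q_\nu(\pi(x))-\varphi(\pi(x))|\le\frac{\Delta(x)^2}R,\qquad\|\nabla Q_\nu(\pi(x))-z(\pi(x))\|\le\frac{\Delta(x)}R.\tag{11}$$
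Taking $A=\{x,\pi(x)\}$ shows that (11) holds for every $x\in U_\nu$.

*Step 3: the extension.* Put $\Psi=\sum_\nu\theta_\nu Q_\nu$ on $B_{\rho/2}\setminus Y$. If $x\in U_\nu\cap U_{\nu'}$, then by (11) the difference $Q_\nu-Q_{\nu'}$ is $O(\Delta(x)^2)$ at $x$, and its gradient there is $O(\Delta(x))$. Since $\sum_\nu\theta_\nu=1$, (7) gives
$$\nabla\Psi=\sum_\nu\theta_\nu\nabla Q_\nu+O(\Delta/R),\qquad\nabla^2\Psi=\sum_\nu\theta_\nu\nabla^2Q_\nu+O(1/R).\tag{12}$$
By (8), for $x\in B_{\rho/4}\setminus Y$,
$$\nabla^2\Psi=\nabla^2\Psi(x)+O(1/R)\quad\text{on }\operatorname{cl}B(x,\Delta(x)/2).\tag{13}$$
For $x\in S\cap B_{\rho/4}$ define
$$\varphi(x)=\Psi(x),\qquad z(x)=P_x\nabla\Psi(x),\qquad K(x)=\nabla^2\Psi(x).$$

*Step 4: gluing the systems.* Take at most $N$ points of $B_{\rho/4}$, and let $A$ consist of these points and their images under $\pi$. Choose systems $(z^\nu,K^\nu,H^\nu)$ on $A$ as in Step 2. If $U_\nu=\emptyset$, choose any compatible system. Put
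$$H(x,r)=\sum_\nu\theta_\nu(x,r)H^\nu(x,r).$$
Put $(z',K')=(z,K)$ on $A\cap Y$, and $(z',K')(x)=\sum_\nu\theta_\nu(x)(z^\nu,K^\nu)(x)$ on $A\setminus Y$. We claim that $(z',K',H)$ is a system with error $O(1/R)$.

Condition (S1) follows from convexity, and (S2) follows from (8). Condition (S4) is clear on $Y$, where all the $K^\nu$ coincide. Off $Y$ it follows from (8), since $r\le d(x)\le\Delta(x)$.

For (S3), fix $x\ne y$ in $A$, let $\delta=\|y-x\|$, and set $\bar z=\sum_\nu\theta_\nu(x,\delta)z^\nu$. This field satisfies (S3) for the pair $x,y$ with the matrix $H(x,\delta)$. Let $u\in\{x,y\}$. If $u\in Y$, then $z'(u)=\bar z(u)$. Otherwise $z^\nu(u)=z(\pi(u))+O(\Delta(u))$ for all $\nu$. Since $\Delta(u)\le\Delta(x)+\delta$, (8) gives
$$z'(u)-\bar z(u)=O(\Delta(u))\sum_\nu|\theta_\nu(u)-\theta_\nu(x,\delta)|=O(\delta/R).$$
This proves the claim.

*Step 5: proof of* (b). It remains to correct the system on $A\cap S$. For $x$ in this set, (8), (10), and (12) give
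$$v(x):=\nabla\Psi(x)-z'(x)=O(d(x)/R),\qquad H(x,d(x))=K(x)+O(1/R).\tag{14}$$
Together with (S4), the second relation yields
$$(H(x,r)-K(x))P_x=O(1/R)\qquad\text{for }r\le d(x).\tag{15}$$
We may therefore replace $K'$ by $K$ on $A\cap S$.

Next, $v$ is $O(R^{-1/2})$-Lipschitz on $A\cap S$. Indeed, let $\delta=\|y-x\|$. If $\delta\ge R^{-1/2}d(x)$, use (14) and $d(y)\le d(x)+\delta$. Otherwise (13) and (S3) give
$$v(y)-v(x)=(K(x)-H(x,\delta))(y-x)+O(\delta/R).$$
The tangential part of $y-x$ is controlled by (15). Its normal part is $O(R^{-1/2}\delta)$ by Lemma 3.6(i).

As $z'$ is tangent, $e(x):=z(x)-z'(x)=P_xv(x)$ on $A\cap S$. By (14) and Lemma 3.6(i), $e$ satisfies the hypotheses of Lemma 3.7 with $\varepsilon=O(R^{-1/2})$. Add the resulting extension of $e$ to $z'$. By the definition of cost, the errors in (S1) and (S3) increase by $O(R^{-1/2})$. The new system agrees with $z,K$ on $A\cap(Y\cup S)$, so (b) holds in $B_{\rho/4}$.

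*Step 6: proof of* (a). Take three points $x,y,u$ of $(Y\cup S)\cap B_{\rho/4}$ forming a set of diameter $r$. By (b) and (5), on these points $z$ is within $O(R^{-1/2}r)$ of the gradient of a quadratic polynomial. Hence
$$D(x,y)+D(y,u)+D(u,x)=O(R^{-1/2}r^2).\tag{16}$$

Let $x\in S\cap B_{\rho/8}$. By (14), the vector $\nabla\Psi(x)-z(x)=(I-P_x)v(x)$ is $O(d(x)/R)$, and it is normal to $S$. Write the trapezoidal rule for $Q_\nu$ between $\pi(x)$ and $x$, and average with the weights $\theta_\nu(x)$. By (11) and (12),
$$D(\pi(x),x)=O(d(x)^2/R).\tag{17}$$

Now let $x,y\in(Y\cup S)\cap B_{\rho/8}$ and $\delta=\|y-x\|$. Suppose first that $x,y\in S$ and $\delta\le d(x)/2$. By (13), the trapezoidal error for $(\Psi,\nabla\Psi)$ is $O(\delta^2/R)$. Replacing $\nabla\Psi$ by $z$ changes it by $O(\delta^2/R)$, by Lemma 3.6(i).

In all other cases $\Delta(x),\Delta(y)\le3\delta$. Apply (16) twice to the chain $x,\pi(x),\pi(y),y$, and use (17) together with (a) on $Y$. This gives $D(x,y)=O(R^{-1/2}\delta^2)$ and completes the induction. □

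*Proof of Theorem 3.2.* Apply Proposition 3.10 with $k=\ell+1$, $N=2$, and $\eta=1/10$. Now $Y_k=\mathbb R^n$, so $\varphi$ and $z$ are defined on all of $B_\rho$. By (S3), $z$ is $(L+\eta)$-Lipschitz. By (a) and (S3), for $x\ne y$ in $B_\rho$ there is a matrix $H$ with $I\preceq H\preceq LI$ such that
$$\big|\varphi(y)-\varphi(x)-\langle z(x),y-x\rangle-\tfrac12\langle H(y-x),y-x\rangle\big|\le\tfrac32\eta\|y-x\|^2.$$
Thus $\varphi$ is differentiable, $\nabla\varphi=z$, and $\Phi=2(\varphi-\varphi(0))$ satisfies (2). The field $z$ is tangent, and in particular $z(0)=0$. By (S1), all the conclusions hold with $2L+1$ in place of $L$. □

## 4. Applications to dynamical systems.

Until Theorem 4.5 we make the following assumptions.

($\mathcal H1$) The functions $f_1,\dots,f_m$ are subanalytic, have closed domains, and are continuous on their domains.

($\mathcal H2$) The point $a$ is a local minimizer of each $f_i$, and $f_i(a)=0$.

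Fix an open ball around $a$ on which all the $f_i$ are nonnegative. For $b$ in this ball let $J(b)=\{i:f_i(b)=0\}$. Apply Theorem 3.1 at $b$ to the functions $f_i$ with $i\in J(b)$. After decreasing the radius, we obtain $\Phi_b$ and $\rho_b$ such that
$$\langle x^*,\nabla\Phi_b(x)\rangle\ge f_i(x)\ge0\qquad\text{for }x\in B(b,\rho_b),\ i\in J(b),\ x^*\in\partial^\circ f_i(x).\tag{18}$$
For $b=a$ we write $\Phi,\rho,L$, with $B(a,\rho)$ inside the fixed ball. Note that
$$\tfrac12\|x-a\|^2\le\Phi(x)\le\tfrac L2\|x-a\|^2.\tag{19}$$

We also need a truncation of $\Phi_b$. For $0<r<\rho_b$, take a smooth nondecreasing function $\chi$ with $\chi(s)=s$ for $s\le r^2/8$, and constant for $s\ge r^2/4$. Extend $\chi\circ\Phi_b$ by this constant to a function $W_{b,r}$ on $\mathbb R^n$. Then:

- $W_{b,r}$ and its gradient are Lipschitz;
- $W_{b,r}$ equals its maximum outside $B(b,r)$;
- $\langle x^*,\nabla W_{b,r}(x)\rangle\ge0$ for all $x\in\mathbb R^n$, $i\in J(b)$, and $x^*\in\partial^\circ f_i(x)$.

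If $b$ is a cluster point of a sequence or curve along which $W_{b,r}$ has a limit, then this limit is $0$, and the sequence or curve converges to $b$.

**Theorem 4.1** (switched subgradient systems). *Assume* ($\mathcal H1$)–($\mathcal H2$), *and let the $f_i$ be locally Lipschitz. Let $u_i\ge0$ be locally integrable on $\mathbb R_+$, and let $x(\cdot)$ be a locally absolutely continuous curve with*
$$\dot x(t)\in-\sum_iu_i(t)\,\partial^\circ f_i(x(t))\ \text{ a.e.},\qquad\|x(0)-a\|<\rho/\sqrt L.$$
*Then $\|x(t)-a\|\le\sqrt L\,\|x(0)-a\|$ for all $t$, and*
$$\int_0^\infty\sum_iu_i(t)f_i(x(t))\,dt\le\tfrac L2\|x(0)-a\|^2.$$
*Moreover, $x(t)$ converges to a point $b$, and $f_i(b)=0$ whenever $\int_0^\infty u_i=+\infty$.*

*Proof.* While $x(t)\in B(a,\rho)$, (18) gives $\frac d{dt}\Phi(x)\le-\sum_iu_if_i(x)$. With (19), this proves both estimates.

Let $b$ be a cluster point. Choose $r<\rho_b$ and $c>0$ such that $f_i\ge c$ on $B(b,r)$ for $i\notin J(b)$. Only these indices can increase $W_{b,r}$, and only inside $B(b,r)$. Their subgradients are bounded there, so
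$$\frac d{dt}W_{b,r}(x)\le C\sum_iu_if_i(x).$$
The right side is integrable. Hence $W_{b,r}(x(t))$ has a limit, and $x(t)\to b$. The last assertion follows from the integral estimate. □

For proximal steps, consider the Moreau envelope
$$e_i(x)=\min_y\{f_i(y)+\tfrac12\|y-x\|^2\},$$
and let $\operatorname{prox}_i(x)$ be the set of minimizers. If $f_i\ge0$ on $\mathbb R^n$, this set is nonempty, and $e_i$ is continuous and has the same zeros as $f_i$.

**Theorem 4.2** (block-iterative proximal methods). *Assume* ($\mathcal H1$)–($\mathcal H2$) *and $f_i\ge0$ on $\mathbb R^n$. Let $t_{k,i}\ge0$ satisfy $\sum_it_{k,i}\le1$, and let*
$$x_{k+1}=x_k+\sum_it_{k,i}(y_{k,i}-x_k),\qquad y_{k,i}\in\operatorname{prox}_i(x_k),\qquad\|x_0-a\|<\frac\rho{2\sqrt L}.$$
*Then $\|x_k-a\|\le\sqrt L\,\|x_0-a\|$ and $\sum_{k,i}t_{k,i}\,e_i(x_k)\le\frac L2\|x_0-a\|^2$. Moreover, $x_k$ converges to a point $b$, and $f_i(b)=0$ whenever $\sum_kt_{k,i}=+\infty$.*

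*Proof.* Let $b$ be any point of the fixed ball, $i\in J(b)$, $\|x-b\|<\rho_b/2$, and $y\in\operatorname{prox}_i(x)$. Then $\|y-x\|\le\|x-b\|$, so $y\in B(b,\rho_b)$. Also, $x-y$ is a Fréchet subgradient of $f_i$ at $y$. By (2) and (18),
$$\Phi_b(x)\ge\Phi_b(y)+f_i(y)+\tfrac12\|x-y\|^2=\Phi_b(y)+e_i(x).\tag{20}$$
Take $b=a$. The convexity of $\Phi$ gives, inductively,
$$\Phi(x_{k+1})\le\Phi(x_k)-\sum_it_{k,i}\,e_i(x_k).$$
Both estimates follow from (19).

Now let $b$ be a cluster point. Choose $r<\rho_b/2$ and $c>0$ with $e_i\ge c$ on $B(b,r)$ for $i\notin J(b)$, and write $W=W_{b,r}$. If $x_k\notin B(b,r)$, then $W(x_{k+1})\le W(x_k)$. Otherwise put
$$x'=x_k+\sum_{i\in J(b)}t_{k,i}(y_{k,i}-x_k).$$
By (20) and the convexity of $\Phi_b$, we have $W(x')\le W(x_k)$. Furthermore,
$$\|x_{k+1}-x'\|\le\rho\sum_{i\notin J(b)}t_{k,i}\le\frac\rho c\sum_it_{k,i}\,e_i(x_k).$$
So the positive increments of $W(x_k)$ are summable, and $x_k\to b$. The last assertion follows from the second estimate. □

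Taking indicator functions gives the following result.

**Corollary 4.3.** *Let $C_1,\dots,C_m$ be closed subanalytic sets with a common point $a$. There are $r,L>0$ with the following property. For every sequence of indices $(i_k)$ and every $x_0\in B(a,r)$, any sequence in which $x_{k+1}$ is a point of $C_{i_k}$ nearest to $x_k$ converges. Its limit belongs to every set that is used infinitely often, and*
$$\sum_k\|x_{k+1}-x_k\|^2\le L\|x_0-a\|^2.$$

The last two results use the Lipschitz continuity of $\nabla\Phi$. The first covers incremental and minibatch gradient methods with a small constant step, for every order of sampling. No nondegeneracy of the set of minimizers is required.

**Theorem 4.4.** *Assume* ($\mathcal H1$)–($\mathcal H2$), *and let the $f_i$ have Lipschitz gradients near $a$. There are $r,\bar\alpha>0$ such that, if*
$$x_{k+1}=x_k-\sum_i\alpha_{k,i}\nabla f_i(x_k),\qquad\alpha_{k,i}\ge0,\quad\sum_i\alpha_{k,i}\le\bar\alpha,\quad\|x_0-a\|<r,$$
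*then $\sum_{k,i}\alpha_{k,i}f_i(x_k)\le L\|x_0-a\|^2$. Moreover, $x_k$ converges to a point $b$, and $f_i(b)=0$ whenever $\sum_k\alpha_{k,i}=+\infty$.*

*Proof.* Decrease $\rho$ so that $\|\nabla f_i(x)\|\le C\|x-a\|$ and $\|\nabla f_i\|^2\le Cf_i$ on $B(a,\rho)$. The second bound is the usual consequence of nonnegativity and the descent lemma. Put $s_k=\sum_i\alpha_{k,i}f_i(x_k)$. If $\bar\alpha$ is small and $x_k\in B(a,\rho/2)$, then $x_{k+1}\in B(a,\rho)$ and
$$\|x_{k+1}-x_k\|^2\le C\bar\alpha s_k\le s_k/L.$$
By (18), $\Phi(x_{k+1})\le\Phi(x_k)-s_k/2$. With $r=\rho/(2\sqrt L)$, the iterates therefore stay in $B(a,\rho/2)$ and the estimate holds.

For a cluster point $b$, choose $W$ as in the proof of Theorem 4.1. The descent lemma gives $W(x_{k+1})\le W(x_k)+C's_k$. Hence $x_k\to b$, and the last assertion follows as before. □

**Theorem 4.5** (stochastic subgradient method). *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and subanalytic. Let $x_{k+1}=x_k-\alpha_kG_k$ be adapted to a filtration $(\mathcal F_k)$, where $x_0$ and $\alpha_k\ge0$ are deterministic, and suppose that*
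$$\mathbb E[G_k\mid\mathcal F_k]\in\partial^\circ f(x_k),\qquad\mathbb E[\|G_k\|^2\mid\mathcal F_k]\le\sigma^2,\qquad\sum_k\alpha_k^2<+\infty.$$

(i) *For each local minimizer $a$ there are $r_0,C>0$, depending only on $f$ and $a$, with the following property. Let $0<r\le r_0$, let $T$ be the first index with $x_T\notin B(a,r)$, and put $V=\|x_0-a\|^2+\sigma^2\sum_k\alpha_k^2$. Then*
$$\mathbb P(T<\infty)\le\frac{CV}{r^2},\qquad\mathbb E\sum_{k<T}\alpha_k\,(f(x_k)-f(a))\le CV.$$

(ii) *Almost surely, if some cluster point of $(x_k)$ is a local minimizer of $f$, then the whole sequence converges to it.*

*Proof.* For each local minimizer $a$, fix a truncation $W_a$ of the function $\Phi$ associated with $f-f(a)$. The descent lemma gives
$$\mathbb E[W_a(x_{k+1})\mid\mathcal F_k]\le W_a(x_k)-\alpha_k\big\langle\nabla W_a(x_k),\mathbb E[G_k\mid\mathcal F_k]\big\rangle+C\sigma^2\alpha_k^2.\tag{21}$$
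The scalar product is always nonnegative. If $r_0$ is small, it is at least $f(x_k)-f(a)$ when $x_k\in B(a,r_0)$, and $W_a\ge r^2/2$ outside $B(a,r)$ for $r\le r_0$. Also, $W_a\le C\|\cdot-a\|^2$. Summing (21) up to $T$ and taking expectations proves (i).

By (21), $W_a(x_k)+C\sigma^2\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale. Hence $W_a(x_k)$ converges almost surely.

For each integer $p\ge1$, every local minimizer $a$ has an open neighborhood $\{W_a<c\}$ of diameter less than $1/p$. By Lindelöf's theorem, countably many of these neighborhoods cover the set of local minimizers. Almost surely, $W_a(x_k)$ converges for all the countably many points $a$ selected in this way as $p$ varies.

On this event, let a local minimizer $b$ be a cluster point. For each $p$, it lies in a selected set $\{W_a<c\}$ of diameter less than $1/p$. Then $W_a(x_k)\to W_a(b)<c$, so $x_k$ eventually stays in that set. Therefore $x_k\to b$. □

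*Remark 4.6.* The construction is local and gives no explicit values of $\rho$ and $L$. We do not claim that $\Phi$ is subanalytic. Unlike [3, Theorem 4.5], the results of this section assert convergence and not finite length.

## REFERENCES

[1] R. Aharoni and Y. Censor, *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl., 120 (1989), pp. 165–175.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[3] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572. Numbering as in arXiv:math/0601530.

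[5] J. M. Burgos and M. Paternain, *On the Lagrange–Dirichlet converse in dimension three*, arXiv:2208.01139.

[6] E. Chzhen and S. Schechtman, *On convergence rates of subgradient descent on semialgebraic functions*, arXiv:2604.17060.

[7] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020), pp. 119–154.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math., 15 (2015), pp. 1637–1651.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[10] C. Fefferman, *A sharp form of Whitney's extension theorem*, Ann. of Math., 161 (2005), pp. 509–577.

[11] C. Fefferman and P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018), pp. 1641–1705. Numbering as in arXiv:1801.00325.

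[12] I. Halupczok and Y. Yin, *Lipschitz stratifications in power-bounded o-minimal fields*, J. Eur. Math. Soc., 20 (2018), pp. 2717–2767.

[13] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, arXiv:2511.06868.

[14] J.-M. Lion and J.-P. Rolin, *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier, 47 (1997), pp. 859–884.

[15] T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math., 243 (1985).

[16] D. Noll and A. Rondepierre, *On local convergence of the method of alternating projections*, Found. Comput. Math., 16 (2016), pp. 425–455.

[17] V. P. Palamodov, *Stability of motion and algebraic geometry*, in Dynamical Systems in Classical Mechanics, Amer. Math. Soc. Transl. Ser. 2, 168, AMS, Providence, RI, 1995, pp. 5–20.

[18] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup., 27 (1994), pp. 661–696.

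[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[20] G. Valette, *On subanalytic geometry*, arXiv:2507.23622.
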